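\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{con}[thm]{Conjecture}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Reconstruction of Permutations]{A Switching Argument for the Sequence Reconstruction of Permutations under Hamming Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of noisy copies needed to reconstruct a permutation of $n$ letters, when each copy has at most $r$ wrong entries, is determined by the largest size $N(n,r)$ of the intersection of two Hamming balls of radius $r$ with distinct centers in $S_n$.

Abdollahi et al.\ found $N(n,r)$ for $r\in\{5,6,7\}$ and $n\ge r$ by a computer calculation over conjugacy classes. We give a short proof of their formulas that needs no computer. It rests on one injection, which shows that removing a point from a cycle of $\pi$ does not decrease the size of the intersection of the balls around $\pi$ and the identity. The same proof determines $N(n,r)$ for all $n\ge r\ge5$ and confirms a conjecture of Wang, Fu and Konstantinova.
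\end{abstract}
\maketitle

\section{Introduction and Results}

In Levenshtein's sequence reconstruction problem \cite{L}, one word is sent through several channels, and the receiver must identify it from their distinct outputs. Suppose that the words and the outputs are permutations of $n$ letters, and that each channel alters at most $r$ entries. Let $N(n,r)$ be the largest number of permutations common to two Hamming balls of radius $r$ with distinct centers. Then $N(n,r)+1$ distinct outputs always identify the word, while $N(n,r)$ outputs may not.

Wang and Konstantinova \cite{WK} studied these intersections for centers at distance $2r$ and $2r-1$. Wang, Fu and Konstantinova \cite{WFK} proved that $N(n,2)=3$ and $N(n,3)=4n-6$ for $n\ge3$, and that $N(n,4)=7n^2-31n+36$ for $n\ge4$. The next three radii were settled by Abdollahi, Bagherian, Eskandari, Jafari, Khatami, Parvaresh and Sobhani.

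\begin{thm}[{\cite[Theorem 1.1]{A}}]\label{main}
We have
\begin{itemize}
\item[(i)] $N(n,5)=\frac{32}{3}n^3-89n^2+\frac{739}{3}n-220$ for $n\ge5$;
\item[(ii)] $N(n,6)=\frac{181}{12}n^4-\frac{401}{2}n^3+\frac{11783}{12}n^2-\frac{4153}{2}n+1590$ for $n\ge6$;
\item[(iii)] $N(n,7)=\frac{607}{30}n^5-\frac{4675}{12}n^4+\frac{8807}{3}n^3-\frac{129041}{12}n^2+\frac{190471}{10}n-12978$ for $n\ge7$.
\end{itemize}
\end{thm}

The proof in \cite{A}, the only earlier one that we know, enumerates orbits of centralizers in \textsf{GAP} to obtain a polynomial for each nontrivial conjugacy class of $S_{10}$, $S_{12}$ and $S_{14}$. These polynomials are compared in \textsf{MATLAB}, and the range $r\le n<2r$ is computed separately.

Here we compare intersections without computing them. One injection (Lemma~\ref{switch}) reduces the problem to centers that differ by a transposition, and for those the count is immediate. Since the argument is uniform in $n$ and $r$, it gives the following more general result. Let $D_j$ be the number of derangements of $j$ letters, with $D_0=1$.

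\begin{thm}\label{general}
For all $n\ge r\ge5$, the value $N(n,r)$ is attained by centers that differ by a transposition, and
\begin{equation}\label{formula}
N(n,r)=\sum_{j=0}^{r-2}\binom{n-2}{j}\bigl(D_j+2D_{j+1}+D_{j+2}\bigr).
\end{equation}
\end{thm}

The proofs use no result from the papers cited.

\section{Preliminaries}

Let $S_n$ be the symmetric group on $[n]=\{1,\dots,n\}$, with identity $I_n$ and product $(\sigma\tau)(i)=\sigma(\tau(i))$. Write $M(\sigma)$ for the set of points moved by $\sigma$. Two permutations $\sigma$ and $\pi$ \emph{agree} at $i$ if $\sigma(i)=\pi(i)$, and their Hamming distance $d(\sigma,\pi)$ is the number of points at which they disagree. For fixed $n\ge r\ge2$, put $B(\pi)=\{\sigma\in S_n: d(\sigma,\pi)\le r\}$. Multiplication by a fixed permutation preserves distances. Hence $B(\pi)\tau=B(\pi\tau)$ and
\[
N(n,r)=\max_{\pi\ne I_n}|B(I_n)\cap B(\pi)|.
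\]
Following \cite{WK,WFK}, let $I(n,k,r)$ be the same maximum taken over the $\pi$ with $|M(\pi)|=k$. Thus $k=2$ corresponds to transpositions, and Theorem~\ref{general} confirms the following conjecture (see also \cite[Conjecture 2.1]{A}).

\begin{con}[\cite{WFK}]\label{conj}
If $n\ge r\ge5$, then $N(n,r)=I(n,2,r)$.
\end{con}

This was known for each fixed $r$ and sufficiently large $n$ \cite{WFK}. In \cite{A} it was proved for $r=5,6,7$, and verified by means of characters for finitely many pairs $(n,r)$ with $8\le r\le14$.

We need two simple facts about transpositions. The first describes the permutations that leave a ball when two entries of its center are exchanged.

\begin{lem}\label{leave}
Let $\tau=(a\ b)$ and $\alpha,\sigma\in S_n$, and suppose that $\sigma$ agrees with $\alpha$ at exactly $e$ of the points $a,b$. Then
\[
\sigma\in B(\alpha)\setminus B(\alpha\tau)\quad\Longleftrightarrow\quad r-e<d(\sigma,\alpha)\le r.
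\]
\end{lem}

\begin{proof}
The permutations $\alpha$ and $\alpha\tau$ agree outside $\{a,b\}$. If $e=0$, then $d(\sigma,\alpha\tau)\le d(\sigma,\alpha)$, and both conditions fail. Otherwise we may assume that $\sigma(a)=\alpha(a)$. Then $\sigma(a)\ne\alpha(b)$ and $\sigma(b)\ne\alpha(a)$, so $\sigma$ disagrees with $\alpha\tau$ at both $a$ and $b$. Hence $d(\sigma,\alpha\tau)=d(\sigma,\alpha)+e$, and the claim follows.
\end{proof}

The second is the value of $I(n,2,r)$. This quantity was already determined in \cite{WFK}; we count it directly in the form that we need.

\begin{lem}\label{count}
For every transposition $\tau=(a\ b)$, the size of $B(I_n)\cap B(\tau)$ is the right-hand side of \eqref{formula}.
\end{lem}

\begin{proof}
Let $\sigma\in S_n$, $J=M(\sigma)\setminus\{a,b\}$ and $j=|J|$. At least one of $I_n$ and $\tau$ disagrees with $\sigma$ at both $a$ and $b$, so the larger of $d(\sigma,I_n)$ and $d(\sigma,\tau)$ is $j+2$. Thus $\sigma$ lies in both balls exactly when $j\le r-2$. There are $\binom{n-2}{j}$ choices of $J$ of size $j$. For each of them there are $D_j+2D_{j+1}+D_{j+2}$ choices of $\sigma$, according as $\sigma$ moves none, one or both of $a,b$.
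\end{proof}

\section{Exact values of $N(n,r)$ for $r\ge5$}

If $\pi(a)=b\ne a$, then the product $\pi\,(a\ b)$ is obtained from $\pi$ by removing $b$ from its cycle and making it a fixed point. In this section we show that this operation does not decrease the size of the intersection, and then deduce both theorems.

The proof starts with the familiar device of applying an involution that exchanges two balls, and handles the remaining permutations by switching a few entries. The closest earlier comparison that we know is \cite[Lemma 9]{WK}, where a cycle of $\pi$ is split in two in the extreme case $|M(\pi)|=2r$.

\begin{lem}\label{switch}
Let $n\ge r\ge5$, let $\pi\in S_n$ satisfy $\pi(a)=b\ne a$, and let $\tau=(a\ b)$. Then
\[
|B(I_n)\cap B(\pi)|\le|B(I_n)\cap B(\pi\tau)|.
\]
\end{lem}

\begin{proof}
Put $c=\pi(b)$, $P=B(\pi)\setminus B(\pi\tau)$ and
\[
X=P\cap\bigl(B(I_n)\setminus B(\tau)\bigr),\qquad Y=P\cap\bigl(B(\tau)\setminus B(I_n)\bigr).
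\]
The involution $\sigma\mapsto\sigma\tau$ exchanges $B(\pi)$ with $B(\pi\tau)$, and $B(I_n)$ with $B(\tau)$. Therefore
\begin{align*}
|B(I_n)\cap B(\pi\tau)|-|B(I_n)\cap B(\pi)|&=|B(I_n)\cap P\tau|-|B(I_n)\cap P|\\
&=|B(\tau)\cap P|-|B(I_n)\cap P|=|Y|-|X|,
\end{align*}
and it suffices to construct an injection $\sigma\mapsto\sigma^*$ from $X$ to $Y$.

Let $\sigma\in X$. By Lemma~\ref{leave}, $\sigma$ agrees with $I_n$ at a point of $\{a,b\}$, and with $\pi$ at a point of $\{a,b\}$. These points differ, because $\pi$ moves both $a$ and $b$. We cannot have $\sigma(a)=\sigma(b)=b$, so
\[
\sigma(a)=a,\qquad\sigma(b)=c.
\]
In particular $a,b,c$ are distinct. Lemma~\ref{leave}, with $e=1$, now gives
\[
d(\sigma,I_n)=d(\sigma,\pi)=r.
\]
We obtain $\sigma^*$ by rearranging the entries of $\sigma$ shown in the tables below and keeping all the others.

\smallskip
\noindent\emph{Case 1: $\sigma(c)\ne b$.} The point $x=\sigma^{-1}(b)$ lies outside $\{a,b,c\}$. Define
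\[
\begin{array}{c|ccc}
i&a&b&x\\ \hline
\sigma(i)&a&c&b\\
\sigma^*(i)&b&a&c
\end{array}
\]
Since $\pi(x)\notin\{b,c\}$, among these three points $\sigma$ agrees with $\pi$ exactly at $b$, and $\sigma^*$ agrees with $\pi$ exactly at $a$. Hence $d(\sigma^*,\pi)=r$, and $\sigma^*\in P$ by Lemma~\ref{leave} with $e=1$.

\smallskip
\noindent\emph{Case 2: $\sigma(c)=b$.} The set $M(\sigma)\setminus\{b,c\}$ has $r-2\ge3$ elements, so it contains a point $u$ with $\pi(u)\ne a$ and $\sigma(u)\ne\pi(c)$. Choose one and put $v=\sigma(u)$. The points $a,b,c,u,v$ are distinct. Define
\[
\begin{array}{c|cccc}
i&a&b&c&u\\ \hline
\sigma(i)&a&c&b&v\\
\sigma^*(i)&b&c&v&a
\end{array}
\]
Among these four points, $\sigma$ agrees with $\pi$ at $b$, possibly at $u$, and nowhere else. By the choice of $u$, the permutation $\sigma^*$ agrees with $\pi$ exactly at $a$ and $b$. Hence $d(\sigma^*,\pi)\in\{r-1,r\}$, and $\sigma^*\in P$ by Lemma~\ref{leave} with $e=2$.

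\smallskip
In both cases $M(\sigma^*)=M(\sigma)\cup\{a\}$, so $d(\sigma^*,I_n)=r+1$. Since $\sigma^*$ moves both $a$ and $b$ and agrees with $\tau$ at $a$, we also have $d(\sigma^*,\tau)\le r$. Thus $\sigma^*\in Y$.

Finally, $\sigma^*$ determines $\sigma$. The value $\sigma^*(b)$ tells which case occurred. In Case~1, $x$ is the preimage of $c$ under $\sigma^*$. In Case~2, $u$ is the preimage of $a$ under $\sigma^*$, and $v=\sigma^*(c)$. The relevant table then gives $\sigma$.
\end{proof}

\begin{exm}
Take $n=6$, $r=5$, $\pi=(1\ 2\ 3)$ and $\tau=(1\ 2)$, so that $\pi\tau=(1\ 3)$. Case~1 sends $(2\ 3\ 4\ 5\ 6)$ to $(1\ 2)(3\ 4\ 5\ 6)$. Case~2, with $u=6$, sends $(2\ 3)(4\ 5\ 6)$ to $(1\ 2\ 3\ 4\ 5\ 6)$. Here $X$ consists of the $11$ derangements of $\{2,\dots,6\}$ that send $2$ to $3$, and $Y$ of the $42$ derangements of $[6]$ that send $1$ to $2$ but do not send $3$ to $1$. The difference $42-11$ equals the difference $358-327$ of the corresponding entries of \cite[Table 1]{A}.
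\end{exm}

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
Among the permutations $\pi\ne I_n$ with $|B(I_n)\cap B(\pi)|=N(n,r)$, choose one that moves the fewest points. Take $a\in M(\pi)$ and $\tau=(a\ \pi(a))$. Then $\pi\tau$ moves fewer points than $\pi$, and $|B(I_n)\cap B(\pi\tau)|\ge N(n,r)$ by Lemma~\ref{switch}. The choice of $\pi$ forces $\pi\tau=I_n$. So $\pi$ is a transposition, and Lemma~\ref{count} gives \eqref{formula}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The numbers $D_0,\dots,D_7$ are $1$, $0$, $1$, $2$, $9$, $44$, $265$, $1854$. So for $j=0,\dots,5$ the factor $D_j+2D_{j+1}+D_{j+2}$ equals $2$, $4$, $14$, $64$, $362$, $2428$. The terms of \eqref{formula} with $j\le2$ add up to $7n^2-31n+36$, and the next three terms are
\begin{align*}
64\tbinom{n-2}{3}&=\tfrac{32}{3}\,(n^3-9n^2+26n-24),\\
362\tbinom{n-2}{4}&=\tfrac{181}{12}\,(n^4-14n^3+71n^2-154n+120),\\
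2428\tbinom{n-2}{5}&=\tfrac{607}{30}\,(n^5-20n^4+155n^3-580n^2+1044n-720).
\end{align*}
Adding them one at a time gives (i), (ii) and (iii).
\end{proof}

\begin{rem}
The hypothesis $r\ge5$ was used only to choose $u$ in Case~2, and a small change covers $r=3,4$. If $\pi(c)=a$, then every point of the nonempty set $M(\sigma)\setminus\{b,c\}$ is a valid choice of $u$. If $\pi(c)\ne a$, define $\sigma^*$ in Case~2 by sending $a,b,c$ to $b,c,a$ and keeping the other entries of $\sigma$. Then $d(\sigma^*,\pi)=r-1$ and $e=2$, so $\sigma^*\in Y$ as before, and $\sigma^*$ still determines $\sigma$. Thus \eqref{formula} holds for all $n\ge r\ge3$, which recovers the values of $N(n,3)$ and $N(n,4)$ from \cite{WFK}. It fails for $r=2$ and $n\ge3$, where its right-hand side is $2$ but $N(n,2)=3$.
\end{rem}

\end{document}
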